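# Worst-case noise amplification in convex 2D/3D point-set registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khoo and Kapoor register a 3D model of $m$ points to its 2D projections by convex relaxation, and they leave its stability under noise open. We analyze their program `conreg2` and its least-squares version when the views are orthographic, each image shows exactly the $m$ model points, and the correspondences between images are correct. For a generic model, the rotation error of `conreg2` is at most a model-dependent multiple of the mean noise. This multiple can be large. We construct a shape of unit radius for which adversarial noise of mean size $O(m^{-3/2}\log^2 m)$ creates optimal solutions that round to a pose wrong by $180^\circ$. This happens wherever the shape is placed and however many views are used, although the nonconvex problem remains well conditioned. The exponent $3/2$ is optimal for such an example. With least squares, every shape has amplification $O(m^{3/2})$ for most directions of its centroid, if the centroid's distance and the penalty weight are bounded below. With the original cost, every shape has amplification $O(m^{3/2}\log m)$ for some placement and penalty weight.

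## I. Introduction

Aligning two unlabeled point sets $X,Y\in\mathbb R^{3\times m}$ means finding a rotation $R$ and a permutation matrix $P$ with $RX\approx YP$. In 2D/3D registration, only projections of $Y$ are observed. Khoo and Kapoor [1] make this problem convex by letting $R$ range over $\mathrm{conv}(\mathbb{SO}(3))$ and $P$ over the doubly stochastic matrices. Their analysis concerns noiseless data. In their experiments the error grows in proportion to the noise, and they list a proof of such stability as an open problem.

With known correspondences, convex registration is well understood. Chaudhury, Khoo and Singer [2] prove a linear error bound for registering several patches. Orozco Bohorquez, Khoo and Ying [3] show that, for random points on the sphere, optimization over $\mathrm{conv}(\mathbb{SO}(3))$ tolerates any fraction of random outliers below $0.6$.

Less is known without correspondences. Dym and Lipman [4] point out that the relaxation of [1] fails when the centroid is at the origin. For a stronger, lifted relaxation they prove convergence as the noise vanishes, without a rate. For the doubly stochastic relaxation of graph matching, there are noise bounds for friendly graphs [5] and for Gaussian models [6]. We know of no earlier upper or lower bound on how the noise amplification of [1] grows with $m$.

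### A. Our contributions

All results assume the data model of Section III.

**Lower bound.** We construct a shape whose amplification is at least of order $m^{3/2}/\log^2m$ for every placement, penalty weight and set of views (Theorem 4). For the cost used in [1] and almost every placement, this occurs with a unique optimal $R$, so tie-breaking does not help. The nonconvex problem, with penalty weight at least one, has amplification $O(1)$ on the same shape for noise up to order $m^{-1/2}$.

**Stability analysis.** We prove that `conreg2` is linearly stable whenever it recovers the pose from noiseless data (Theorem 1). We then show that no shape can force an exponent above $3/2$ at every placement and penalty weight (Theorems 2 and 3). The last step uses a discrepancy inequality (Lemma 3), which limits how close any $m$ points can come to spherical symmetry.

Sections II and III fix the notation and the problem. Section IV proves the upper bounds, and Section V gives the example. The lemmas are proved in the appendices.

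## II. Notation

We write $|x|$ for the Euclidean norm, $A_j$ for column $j$ of $A$, $\|A\|$ for the operator norm and $\|A\|_1$ for the entrywise $\ell_1$ norm. The mixed norm is $\|A\|_{2,p}=(\sum_j|A_j|^p)^{1/p}$. It does not increase when $A$ is multiplied on the right by a doubly stochastic matrix.

Given a unit vector $c$, let $Q=I-cc^T$ and identify the plane $c^\perp$ with $\mathbb C$. The map $R_z$ fixes $c$ and multiplies $c^\perp$ by $z$. It lies in $\mathrm{conv}(\mathbb{SO}(3))$ when $|z|\le1$. For $z\ne0$, its nearest orthogonal matrix is the rotation $R_{z/|z|}$.

Constants $C$ may change from line to line. They depend at most on the number of views and the angle between the first two. Throughout, $m\ge4$ and $L=\log m$.

## III. Problem statement

Write the model as
$$X=\Xi+d\,c\mathbf 1^T,\qquad \Xi\mathbf 1=0,\quad |c|=1,\quad d>0 .$$
We call $\Xi=[\xi_1,\dots,\xi_m]$ the *shape* and $(c,d)$ the *placement*. Point $j$ has height $h_j=c\cdot\xi_j$ and horizontal part $y_j=Q\xi_j$. Let $\rho^2=m^{-1}\sum_j|\xi_j|^2$.

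The views $\Psi_1,\dots,\Psi_N$ are orthogonal projections onto planes, with $N\ge2$ and $\Psi_1\ne\Psi_2$. The images satisfy
$$\mathcal I_i\bar P_i=\Psi_i\bar RX+E_i ,$$
where $\bar R$ is a rotation, the $\bar P_i$ are $m\times m$ permutation matrices, and $E_i$ is arbitrary noise in the image plane. The correspondences $\hat P_{ab}=\bar P_a\bar P_b^T$ between images are given. Those between the model and the images are not.

For $p\in\{1,2\}$ and a penalty weight $\lambda>0$, consider
$$\min\ \sum_{i}\|\Psi_iRX-\mathcal I_iP_i\|_{2,p}^p+\lambda\sum_{a<b}\|P_{ab}-\hat P_{ab}\|_1 .\tag{1}$$
Here $R\in\mathrm{conv}(\mathbb{SO}(3))$, the $P_i$ are doubly stochastic, and the $P_{ab}$ are doubly substochastic. We also impose the semidefinite constraint of [1], which says that
$$P_i=U_i^TU_0,\qquad P_{ab}=U_a^TU_b\tag{2}$$
for some matrices $U_0,\dots,U_N$, each with orthonormal columns.

The case $p=1$ is `conreg2`, with $\lambda$ accounting for the unit of length. The case $p=2$ uses the squared Frobenius cost that [1] suggests for Gaussian noise. Requiring $R$ to be a rotation and the $P_i$ to be permutations gives the nonconvex problem (REG2).

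As in [1], an optimal $R$ is rounded to a nearest orthogonal matrix $R^\star$. The *noise level* is
$$\varepsilon=\Big(\frac1{Nm}\sum_i\|E_i\|_{2,p}^p\Big)^{1/p}.$$
The *amplification* $\kappa_p$ is the least constant such that
$$\rho\,\|R^\star-\bar R\|\le\kappa_p\,\varepsilon$$
for every true pose, every noise and every minimizer of (1).

An *$\varepsilon$-solution* is a feasible point of cost at most $Nm\varepsilon^p$, for data of noise level at most $\varepsilon$. Every minimizer is one, because the ground truth is feasible.

## IV. Stable recovery

### A. Our assumptions

We make three reductions.

(1) Replacing $X$ by $\bar RX$ and $\mathcal I_i$ by $\mathcal I_i\bar P_i$, we take $\bar R=I$ and $\bar P_i=\hat P_{ab}=I$ in all proofs. This rotates $\Xi$ and $c$ together, which affects none of our conditions.

(2) In this section we choose the unit of length so that $\max_j|\xi_j|=1$. Then $m^{-1/2}\le\rho\le1$.

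(3) Since $\|R^\star-I\|_F\le2\|R-I\|_F$, it suffices to bound $A=I-R$.

### B. Stability of `conreg2`

Stability depends on how far the points above each height are from being balanced around the axis $c$. Define
$$W_c(t)=\sum_{j:\,h_j>t}y_j,\qquad \alpha=\frac1m\int|W_c(t)|\,dt .$$
The function $W_c$ vanishes outside $[-1,1]$. A generic model has $\alpha>0$, because its highest point is unique and off the axis.

**Theorem 1.** *If $\alpha>0$, then $\kappa_1\le C(1+\lambda^{-1}+d^{-1})\,\alpha^{-2}$. If $\alpha=0$, the optimal $R$ is not unique even without noise.*

We need two lemmas. The first gives linear inequalities satisfied by $A$, and the second turns them into a bound on $\|A\|$.

**Lemma 1.** *Every $\varepsilon$-solution satisfies*
$$|Ac|\le C\varepsilon/d,\qquad\|\Psi_i(R\Xi-\Xi P_i)\|_{2,p}\le Cm^{1/p}\varepsilon .\tag{3}$$
*Moreover, the following hold for every $u\in\mathbb R^3$ with $|u|\le2$.*

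*(a) Let $p=1$, and let $\chi:\mathbb R\to[0,2]$ be nondecreasing and $\beta$-Lipschitz, with $\beta\ge1$. Then $g=\sum_j\chi(u\cdot\xi_j)\xi_j$ satisfies $-u\cdot Ag\le C(1+\beta/\lambda)m\varepsilon$.*

*(b) Let $p=2$, and let $j$ maximize $u\cdot\xi_j$. Then $-u\cdot A\xi_j\le C(1+\lambda^{-1/2})\sqrt m\,\varepsilon$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $R\in\mathrm{conv}(\mathbb{SO}(3))$, $A=I-R$ and $\sigma=|Ac|$.*

*(a) If $\sigma=0$, then $R=R_z$ for some $z$.*

*(b) Let $0\neq w\in c^\perp$, $0<\ell\le1$ and $\Delta,H\ge0$. Suppose that for every $q\in c^\perp$ with $|q|=\ell$ there is a vector $g$ with*
$$|Qg-w|\le|w|/2,\qquad|c\cdot g|\le H,\qquad-(c+q)\cdot Ag\le\Delta .$$
*Then*
$$\|A\|\le C\Big(\frac{\Delta+\sigma H}{\ell|w|}+\frac\sigma{\ell^2}\Big).$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Let $\alpha>0$. Split the two coordinates of $W_c$ into positive and negative parts. One of the four parts has integral at least $m\alpha/4$. Let $\Omega\subset[-1,1]$ be the set where it is positive. Then $w=\int_\Omega W_c$ satisfies $m\alpha/4\le|w|\le2m$.

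Let $\chi(s)$ be the measure of $\Omega\cap(-\infty,s)$. This function is $1$-Lipschitz, and $\sum_j\chi(h_j)y_j=w$. Put $\ell=|w|/(2m)$. For $q\in c^\perp$ with $|q|=\ell$, the vector $g=\sum_j\chi(h_j+q\cdot y_j)\xi_j$ satisfies
$$|Qg-w|\le m\ell=|w|/2,\qquad |c\cdot g|\le2m .$$
Lemma 1(a) supplies $\Delta=C(1+\lambda^{-1})m\varepsilon$. Lemma 2(b) and (3) now give the bound.

If $\alpha=0$, the $y_j$ sum to zero over each set of points of equal height. The matrix $P$ that averages over these sets satisfies $XP=R_0X$. The choice $P_i=P$, $P_{ab}=I$ is feasible, since by Birkhoff's theorem it is a convex combination of feasible integer choices. So $R_0$ has zero cost, as does $I$. ∎

### C. Least squares: every shape, most placements

**Theorem 2.** *Fix a shape and $0<\delta<1/6$. For all $c$ outside a fraction $6\delta$ of the sphere, and all $d,\lambda>0$,*
$$\kappa_2\le C\delta^{-5}(1+\lambda^{-1}+d^{-1})\,m^{3/2}.$$

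*Proof.* Call $c$ *regular* if some $k$ satisfies
$$|\xi_j-\xi_k|^2\le\tfrac2\delta\,c\cdot(\xi_k-\xi_j)\quad\text{for all }j.\tag{4}$$
We first show that most directions are regular, by an outer version of McMullen's rolling-ball argument [7].

Intersect the balls of radius $1/\delta$ centered at the $\xi_j$. The resulting strictly convex body contains a ball of radius $1/\delta-1$, so its surface area is at least $4\pi(1/\delta-1)^2$. Its boundary consists of pieces of spheres of radius $1/\delta$, and pieces with different centers have disjoint sets of normals. These normals therefore cover at least a fraction $(1-\delta)^2$ of the unit sphere. If $-c$ is such a normal, then $\xi_k-c/\delta$ lies in all the balls for some $k$, which is (4).

Each of the following conditions fails on at most the stated fraction of directions:

- both $c$ and $-c$ are regular (fraction $4\delta$);
- $\max_j|h_j|\ge\delta$ (fraction $\delta$, by considering a point of norm one);
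- $|y_j|\ge\sqrt{\delta/m}\,|\xi_j|$ for all $j$ (fraction $\delta$, by a union bound).

Assume all three. Replacing $c$ by $-c$ if necessary, the point $\xi_k$ in (4) has $h_k\ge\delta$. Hence $w=y_k$ satisfies $|w|\ge\delta^{3/2}m^{-1/2}$.

Put $\ell=\delta|w|/4$. Given $q\in c^\perp$ with $|q|=\ell$, let $g=\xi_j$ maximize $(c+q)\cdot\xi_j$. Then $c\cdot(\xi_k-g)\le\ell|g-\xi_k|$, so (4) gives $|g-\xi_k|\le2\ell/\delta=|w|/2$. Apply Lemma 2(b) with $H=1$, taking $\Delta$ from Lemma 1(b) and bounding $\sigma$ by (3). ∎

### D. `conreg2`: every shape, some placement

**Theorem 3.** *Every shape has a direction $c$ such that $\kappa_1\le Cm^{3/2}\log m$ for all sufficiently large $d$ and $\lambda$.*

Eaton [8] showed that a distribution whose slices are balanced around every axis is spherically symmetric. We need a quantitative counterpart for finite sets.

**Lemma 3.** *For every shape, and $c$ uniform on the sphere,*
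$$\mathbb E_c\int|W_c(t)|^2dt\ge\rho^3\sqrt m/C .$$

*Proof.* See Appendix C. ∎

The proof follows the Fourier approach to discrepancy of Beck and Montgomery [9], [10]. Unlike the usual half-space bounds [9], [11], the lemma involves no reference measure.

*Proof of Theorem 3.* Choose $c$ for which the integral in Lemma 3 is at least its mean, and write $W=W_c$. Let $\Gamma=\gamma\rho/(\sqrt m\,L)$ for a small absolute constant $\gamma$. We claim that some $t$ has $|W(t)|\ge\Gamma$ and
$$\sum_{j:\ |h_j-t|\le\ell|y_j|}|y_j|\le\tfrac12|W(t)|,\qquad\text{where }\ell=\Gamma/|W(t)|.\tag{5}$$

Suppose not. Since $|W|\le m$, almost every $t$ then satisfies
$$|W(t)|^2\le\Gamma^2+2\sum_j|y_j|\min\Big(m,\frac{\Gamma|y_j|}{|h_j-t|}\Big).$$
Integrating over $[-1,1]$ gives
$$\int|W|^2\le2\Gamma^2+4\Gamma\sum_j|y_j|^2\log\frac{6m}{\Gamma|y_j|}\le C\gamma\log(3/\gamma)\,\rho^3\sqrt m .$$
The last step uses $m\rho^2\ge1$ and $\sum_j|y_j|^2\log(1/|y_j|)\le m\rho^2L+1$. For small $\gamma$ this contradicts the choice of $c$, which proves the claim.

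Fix such a $t$ and let $w=W(t)$. Let $\chi$ rise linearly from $0$ to $1$ on an interval of length $1/\beta$ centered at $t$. Take $\beta\ge1$ so large that, whenever $|q|=\ell$, every index outside the sum in (5) has $\chi(h_j+q\cdot y_j)=1_{\{h_j>t\}}$. By (5), the vector $g=\sum_j\chi(h_j+q\cdot y_j)\xi_j$ satisfies $|Qg-w|\le|w|/2$. Also $|c\cdot g|\le m$.

For $\lambda\ge\beta$ and $d\ge\ell^{-2}$, Lemmas 1(a) and 2(b) give $\|A\|\le Cm\varepsilon/\Gamma$. Multiplying by $\rho$ finishes the proof. ∎

## V. Limits of stable recovery

### A. A shape that is unstable at every placement

In this section we do not require $\max_j|\xi_j|$ to equal one exactly.

**Theorem 4.** *There is an absolute constant $z_0>0$ with the following property. For all large $m$ there are unit vectors $\zeta_1,\dots,\zeta_m$, with $|\sum_j\zeta_j|\le L/4$, such that every shape with $\max_j|\xi_j-\zeta_j|\le L/m$ satisfies (a)–(c), for all views and all $d,\lambda>0$.*

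*(a) Let $p\in\{1,2\}$. For every $c$ there is noise of level $\varepsilon\le Cm^{-3/2}L^2$ under which every $R_z$ with $|z|\le z_0$ is optimal, with zero cost. Thus every rotation about $c$ is the rounding of a minimizer, and $\kappa_p\ge m^{3/2}/(CL^2)$.*

*(b) Let $p=1$, and let the $\xi_j$ be distinct. For almost every $c$ there is noise of arbitrarily small level $\varepsilon>0$ under which the optimal $R$ is unique and*
$$\|R^\star-\bar R\|\ge m^{3/2}\varepsilon/(CL^2).$$

*(c) Let $p\in\{1,2\}$, $\lambda\ge1$ and $\varepsilon\le m^{-1/2}/C$. For every $c$, every $\varepsilon$-solution of the nonconvex problem (REG2) has $\|R-\bar R\|\le C\varepsilon$.*

*The constants in (a) and (b) are absolute.*

Centering and rescaling the $\zeta_j$ gives such a shape with $\max_j|\xi_j|=1$. The models covered contain an open set, so they include generic ones. Together with Theorems 2 and 3, part (a) shows that, for $p=1,2$ and large $m$,
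$$\frac{m^{3/2}}{C\log^2m}\ \le\ \sup_{\Xi}\ \inf_{c,d,\lambda}\ \kappa_p\ \le\ Cm^{3/2}\log m .$$

The $\zeta_j$ will be an evenly spread sample of the sphere. Its slices are almost balanced around every axis. A very slight stretch along the axis then lets local averaging imitate a horizontal contraction combined with any turn.

**Lemma 4.** *For all large $m$ there are unit vectors $\zeta_j$ with $|\sum_j\zeta_j|\le L/4$ and the following properties.*

*(i) Omit at most one index, and let $\Xi$ have columns $\xi_j$, over the remaining indices, with $\sum_j\xi_j=0$ and $|\xi_j-\zeta_j|\le2L/m$. For every unit vector $c$ there is a vector $e$, with $\sum_je_j=0$ and $|e|\le CL^2/m$, such that every $|z|\le z_0$ admits a doubly stochastic $P$ with*
$$R_z\Xi=(\Xi+ce^T)P .$$
*Here $z_0>0$ and $C$ are absolute.*

*(ii) For every rotation $U$, any family of disjoint pairs $i\ne j$ with $|U\zeta_j-\zeta_i|\le1/(10\sqrt m)$ has fewer than $m/10$ members.*

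*Proof.* See Appendix D. ∎

*Proof of Theorem 4.* (a) Take $e$ from Lemma 4(i) and set $E_i=\Psi_ice^T$. Then $\varepsilon\le|e|/\sqrt m$. Since $R_zc=c$, we have $R_zX=(X+ce^T)P$. So $R=R_z$, $P_i=P$, $P_{ab}=I$ is feasible with zero cost. The choice $z=-z_0$ rounds to a half turn.

(b) For almost every $c$, the highest point $\xi_k$ is unique and $y_k\ne0$. In Appendix D, some $\zeta_j$ lies within $7/\sqrt m$ of $c$. Hence $h_k\ge1-2L/m$ and $|y_k|^2\le6L/m$.

Delete $\xi_k$, recenter the other points, and apply Lemma 4(i) with $z=\mathrm iz_0$. Extend $P$ so that it fixes index $k$. Define a matrix $F$ by
$$F_k=(z-1)y_k,\qquad F_j=e_jc-\frac{(z-1)y_k}{m-1}\quad(j\ne k).$$
Then $R_zX=(X+F)P$, $F\mathbf 1=0$ and $\|F\|_{2,1}\le CL^2/\sqrt m$.

For $0<s\le1/4$, put $P^{(s)}=(1-s)I+sP$ and $F^{(s)}=sFP(P^{(s)})^{-1}$. Then
$$R_{1-s+sz}X=(X+F^{(s)})P^{(s)} .$$
We have $F^{(s)}\mathbf 1=0$ and $F^{(s)}_k=sF_k$, and the Neumann series gives $\|F^{(s)}\|_{2,1}\le2s\|F\|_{2,1}$. With $E_i=\Psi_iF^{(s)}$, the optimal cost is zero and $0<\varepsilon\le CsL^2m^{-3/2}$.

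Now take any minimizer. It has $P_{12}=I$, so (2) gives $U_1=U_2$ and $P_1=P_2$. Since $\Psi_1\ne\Psi_2$, it follows that $RX=(X+F^{(s)})P_1$. Summing the columns gives $Rc=c$, so $R=R_{z'}$ for some $z'$ by Lemma 2(a).

For small $s$, column $k$ of $X+F^{(s)}$ is strictly the highest, and it has the same height as $RX_k$. Column $k$ of $P_1$ must therefore put all its weight on index $k$. This gives $z'y_k=y_k+s(z-1)y_k$, so $z'=1-s+\mathrm isz_0$. Thus $R$ is unique, and $\|R^\star-I\|\ge sz_0$.

(c) For permutations, (2) forces $P_{12}=P_1P_2^T$. Since $\|P_{12}-I\|_1\le Nm\varepsilon^p\le m/10$, the matrices $P_1$ and $P_2$ agree on at least $0.95m$ columns. Let $\pi$ be the permutation given by $P_1$. By (3) and Markov's inequality, at least $0.9m$ indices satisfy
$$|R\xi_j-\xi_{\pi(j)}|\le C'\varepsilon .$$
If the constant $C$ in (c) is large enough, they also satisfy $|R\zeta_j-\zeta_{\pi(j)}|\le1/(10\sqrt m)$.

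Any $n$ pairs $(j,\pi(j))$ with $\pi(j)\ne j$ include $n/3$ disjoint ones. By Lemma 4(ii), at least $0.6m$ of our indices therefore have $\pi(j)=j$. The $\zeta_j$ lie one in each cell of an equal-area partition, so at most $(1-\sqrt3/2+o(1))m$ points $\xi_j$ lie within $1/2$ of the axis of $R$. Hence one of these fixed indices is farther from the axis. For it, $\|R-I\|/2\le|(R-I)\xi_j|\le C'\varepsilon$. ∎

### B. Other relaxations

The solutions in Theorem 4(a) lie in the convex hull of the feasible set of (REG2). No valid convex constraint on $(R,P_i,P_{ab})$ can remove them. They also give zero-cost solutions of the 3D/3D program of [1], and of `conreg1`, which is (1) with $p=1$ and without the $P_{ab}$.

Theorem 1 does not extend to `conreg1`. Suppose $c$ lies in no image plane, fix $y_j$ that span $c^\perp$, and scale the vector $h$ of heights toward zero. Each $\Psi_i\Xi$ tends to a matrix of rank two. With $^+$ denoting the pseudoinverse,
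$$P_i=\tfrac1m\mathbf 1\mathbf 1^T+(\Psi_i\Xi)^+\Psi_ic\,h^T$$
is eventually positive and doubly stochastic. It satisfies $\Psi_iXP_i=\Psi_iR_0X$. So noiseless uniqueness fails on an open set of models, contrary to [1, Thm. 2]. The induction in [1, Lemma 2] requires $R$ to preserve the kernel of $\Psi_i$. Our proofs use neither statement.

## VI. Discussion and Conclusion

Under our data model, `conreg2` is stable for generic models, as the experiments of [1] suggested. The constant can nevertheless be of order $m^{3/2}$, up to logarithms, however the model is placed. Theorem 4(c) shows that this loss is caused by the relaxation.

Several questions remain. Our noise is adversarial, and independent noise may be amplified less. The example needs large $m$, so it does not describe the clinical data of [1]. Theorem 3 provides one good direction, and the worst amplification of `conreg2` at a typical direction could be larger. The logarithmic gaps are also open. Finally, the lower bound does not cover feature terms or lifted relaxations such as that of [4].

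## Appendix A: Proof of Lemma 1

We have $\Psi_i(RX-XP_i)=(\Psi_iRX-\mathcal I_iP_i)+E_iP_i$, whose $(2,p)$ norm is at most $Cm^{1/p}\varepsilon$. Its mean column is $-d\,\Psi_iAc$, and subtracting that mean leaves $\Psi_i(R\Xi-\Xi P_i)$. Since $|x|\le C(|\Psi_1x|+|\Psi_2x|)$ for all $x$, we obtain (3). This step does not use the normalization of the shape.

Write $u=u_1+u_2$, with $u_i$ in the plane of $\Psi_i$ and $|u_i|\le C$. Put $s=\Xi^Tu$, $x=\Xi^Tu_2$ and $\tau=\|P_{12}-I\|_1\le Nm\varepsilon^p/\lambda$. For every $v\in\mathbb R^m$, (2) gives
$$-u^TA\Xi v=\sum_{i=1}^2u_i^T(R\Xi-\Xi P_i)v+\langle(U_2-U_1)x,U_0v\rangle+s^T(P_1-I)v.\tag{6}$$
The entries of $x$ are bounded by $C$, so
$$|(U_2-U_1)x|^2=2x^T(I-P_{12})x\le C\tau .$$

For (b), let $v$ be the $j$th coordinate vector. The three terms of (6) are at most $C\sqrt m\,\varepsilon$, $C\sqrt\tau$ and $0$.

For (a), let $v_j=\chi(s_j)$ and
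$$\mathcal E=\sum_{i,j}P_1(i,j)(v_i-v_j)^2=|(U_0-U_1)v|^2 .$$
The first term of (6) is at most $Cm\varepsilon$. The second equals
$$\langle(U_2-U_1)x,(U_0-U_1)v\rangle+x^T(P_{12}^T-I)v\le C\sqrt{\tau\mathcal E}+C\tau .$$
A primitive $\psi$ of $\chi$ satisfies
$$\psi(s_i)-\psi(s_j)\ge v_j(s_i-s_j)+(v_i-v_j)^2/(2\beta).$$
Summing with weights $P_1(i,j)$ makes the left side vanish, so the third term is at most $-\mathcal E/(2\beta)$. Finally, $C\sqrt{\tau\mathcal E}-\mathcal E/(2\beta)\le C'\beta\tau$. ∎

## Appendix B: Proof of Lemma 2

If $U$ is the rotation by $\theta$ about $n$, the symmetric part of $I-U$ is $(1-\cos\theta)(I-nn^T)$. Averaging over rotations gives $A=S+K$, where $K$ is skew and $S=\mathrm{Tr}(M)I-M\succeq0$ for some $M\succeq0$.

Let $a=\|A\|$. We have $\|QMQ\|\le\mathrm{Tr}(QMQ)=c^TSc\le\sigma$ and $|Sc|^2\le\|S\|\,c^TSc\le a\sigma$. Since $\sigma\le a$,
$$|A^Tc|=|2Sc-Ac|\le3\sqrt{a\sigma}.$$
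Also $QAQ=Z-QMQ$, where $Z=\mathrm{Tr}(M)Q+QKQ$ acts on $c^\perp$ as multiplication by a complex number. Taking $\sigma=0$ proves (a).

For (b), we may assume $a>0$ and $\sigma\le10^{-4}a\ell^2$, since otherwise the conclusion is immediate. Then $|A^Tc|\le0.03\,a\ell$. The decomposition
$$A=cc^TA+QAcc^T+Z-QMQ$$
shows that $\|Z\|\ge a/2$.

Choose $q=-\ell Zw/|Zw|$ and the corresponding $g$. Then $-q\cdot ZQg\ge\ell\|Z\||w|/2$. Since $|Qg|\le3|w|/2$,
$$\Delta\ge-(c+q)\cdot Ag\ge\frac{a\ell|w|}4-\frac32|w|(0.03\,a\ell+\sigma)-2\sigma H\ge\frac{a\ell|w|}5-2\sigma H .\qquad∎$$

## Appendix C: Proof of Lemma 3

Let $\Phi(k)=\sum_j(k\times\xi_j)\exp(\mathrm ik\cdot\xi_j)$. The function $W_c$ has compact support and derivative $-\sum_jy_j\delta_{h_j}$. Plancherel's identity and polar coordinates give
$$D:=\mathbb E_c\int|W_c|^2=\frac1{4\pi^2}\int_{\mathbb R^3}\frac{|\Phi(k)|^2}{|k|^6}\,dk .$$

Let $k$ be a centered Gaussian vector with covariance $sI$. Its density is at most $Cs^{3/2}|k|^{-6}$, so $\mathbb E|\Phi(k)|^2\le Cs^{3/2}D$. For $x,y\in\mathbb R^3$ at distance $r$, differentiating the Gaussian characteristic function gives
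$$\mathbb E\big[(k\times x)\cdot(k\times y)\exp(\mathrm ik\cdot(x-y))\big]=\big(2s\,x\cdot y-s^2|x\times y|^2\big)\exp(-sr^2/2).$$
Sum over all pairs of points, divide by $s$, and integrate over $0<s<T$. This yields $\sum_{i,j}G(\xi_i,\xi_j)\le CT^{3/2}D$, where
$$G(x,y)=\int_0^T\big(2x\cdot y-s|x\times y|^2\big)\exp(-sr^2/2)\,ds .$$

Put $n=|x||y|$. Then $2x\cdot y\ge2n-r^2$. Also $|x\times y|^2\le nr^2$, because $|x\times y|$ is at most both $|x|r$ and $|y|r$. Hence
$$G(x,y)\ge\int_0^T\big(n(2-sr^2)-r^2\big)\exp(-sr^2/2)\,ds\ge2nT\exp(-Tr^2/2)-2\ge-2 .$$
Since $G(x,x)=2T|x|^2$, we get $2Tm\rho^2-2m^2\le CT^{3/2}D$. Take $T=2m/\rho^2$. ∎

## Appendix D: Proof of Lemma 4

Partition the unit sphere into $m$ cells of equal area and diameter at most $7/\sqrt m$ [12]. Choose $\zeta_j$ uniformly in cell $j$, independently, as in Beck's jittered sampling [9]. Each random property below holds with probability tending to one. In particular, Hoeffding's inequality gives $|\sum_j\zeta_j|\le L/4$.

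**Proof of (ii).** Fix $U$, and call an ordered pair $i\ne j$ *close* if $|U\zeta_j-\zeta_i|\le1/(5\sqrt m)$. A cap of this chordal radius covers a fraction $1/(100m)$ of the sphere, so the expected number of close pairs is at most $m/100$. Disjoint pairs are independent. The probability of $k=\lceil m/10\rceil$ disjoint close pairs is therefore at most $(m/100)^k/k!\le0.3^k$. A union bound over a $1/m$-net of $\mathbb{SO}(3)$, of size $O(m^3)$, proves (ii).

**Proof of (i).** We use the Blackwell–Sherman–Stein theorem [13]. For matrices $Y,Y'$ of the same size, it says that $Y=Y'P$ for some doubly stochastic $P$ if and only if $\sum_jf(Y_j)\le\sum_jf(Y'_j)$ for every convex $f$. By mollification, smooth $f$ suffice.

Fix a $1/m$-net of $O(m^2)$ directions. Rotating $\Xi$ and $c$ together, we may assume that $c$ is in the net and $|\xi_j-\zeta_j|\le3L/m$.

*Step 1: bands.* Let $K=\lfloor(m/(2000L))^{3/4}\rfloor$ and $B=mK^{-4/3}$, so that $2000L\le B\le4000L$. For $b\le K$, put
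$$r_b=(b/K)^{2/3},\qquad\Delta_b=r_b^2-r_{b-1}^2,\qquad n_b=m\Delta_b\in\big[Bb^{1/3},\tfrac43Bb^{1/3}\big].$$
Band $b$ consists of the heights between $1-r_b^2$ and $1-r_{b-1}^2$. For $K<b\le2K$, band $b$ is the mirror image of band $2K+1-b$ and has the same $r,\Delta,n$. Adjacent widths differ by a factor of at most two.

We assign index $j$ to the band containing $c\cdot\zeta_j$, and write $j\in b$. Then $h_j$ is within $\Delta_b/16$ of band $b$, and $|y_j|\le2r_b$.

Cut the half of each band nearer the equator into six sectors of $60^\circ$. The expected counts are $n_b/2$ in a band and $n_b/24$ in a sector. By Chernoff's inequality, the chance of more than $n_b$ points in a given band, or of fewer than $n_b/36$ in a given sector, is at most $\exp(-n_b/432)\le m^{-4}$. So for all net directions, every band has at most $n_b$ points. Every sector has at least $n_b/48$, even after one deletion.

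*Step 2: horizontal sums.* Let $S_b$ be the sum of the $y_j$ over bands $1,\dots,b$, so that $S_0=S_{2K}=0$. For $1\le b<2K$, put $(b',b'')=(b,b+1)$ if $b\le K$, and $(b',b'')=(b+1,b)$ otherwise. We claim that, uniformly,
$$|S_b|=o(n_{b'}r_{b'}).\tag{7}$$

Because $\sum_jy_j=0$, it suffices to treat the cap of depth $r_b^2$ at either pole, for $b\le K$. The sum of the $Q\zeta_j$ in this cap has mean zero. At most $mr_b^2$ cells lie inside the cap, and each contributes a term of range at most $7/\sqrt m$. At most $Cr_b\sqrt m$ cells lie partly inside, and each contributes a term of range $O(r_b)$.

By Hoeffding's inequality, the sum has norm at most $Cr_b(mr_b^2)^{1/4}\sqrt L$ for all these caps and all net directions. Deleting one point and passing to the $\xi_j$ adds at most $2r_b+3Lr_b^2$. After division by $n_br_b$, the total is $O(L^{-1/4}+K^{-1/3})$. This proves (7).

*Step 3: the noise.* For $0\le b\le2K$, put
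$$T_b=500\,\frac{B^2}m\min(b,2K-b)^{2/3}.$$
Define $e_j$ by dividing $T_b-T_{b-1}$ equally among the points of band $b$. There are at least $n_b/8$ of them. For $b\le K$ we have $0\le T_b-T_{b-1}\le500B^2b^{-1/3}/m$, and the lower bands are symmetric. Hence $\sum_je_j=0$, $|e_j|\le4000\Delta_b$ for $j\in b$, and
$$|e|^2\le\frac{CB^3}{m^2}\sum_{b\le K}\frac1b\le\frac{CL^4}{m^2}.$$
Write $x_j=\xi_j+e_jc$.

*Step 4: a local bound for convex functions.* Let $s_b$ be the middle height of band $b$, except that $s_1=1+\Delta_1$ and $s_{2K}=-s_1$. Let $I_b$ be the union of bands $b-1,b,b+1$, and let $J_b=[s_{b+2},s_{b-2}]$. Indices are truncated to $1,\dots,2K$. Then $J_b$ has length at most $14\Delta_b$ and contains every height within $\Delta_b/8$ of $I_b$.

Fix a smooth convex $f$. Let $f_b\ge0$ be $f$ minus its tangent affine function at $s_bc$. Put
$$G_b=\sum_{j\in b}f_b(x_j),\qquad V_b=\max_{s\in J_b}f_b(sc),\qquad D_b=\tfrac12G_b+n_bV_b .$$
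Let $\theta=10^{-5}$. We claim that
$$f_b(hc+y)\le D_b/n_b\quad\text{if }\operatorname{dist}(h,I_b)\le\Delta_b/16,\ \ y\in c^\perp,\ \ |y|\le\theta r_b/3.\tag{8}$$

To prove this, take the centroid of the $x_j$ in each of the six sectors. By Jensen's inequality, $f_b\le48G_b/n_b$ on the convex hull of these centroids. For a horizontal unit vector $u$, all points in the sector containing that direction have
$$u\cdot y_j\ge\frac{r_b}{2\sqrt2}-\frac{3L}m\ge\frac{r_b}3 .$$
So the horizontal projection of the hull contains the disc of radius $r_b/3$, and the hull contains a point $x^*=h^*c+y/\theta$.

We have $|h-h^*|\le4006\Delta_b$. Write $hc+y=\theta x^*+(1-\theta)sc$. Then $|s-h|=\theta|h-h^*|/(1-\theta)\le\Delta_b/16$, so $s\in J_b$. Convexity gives $f_b(hc+y)\le48\theta G_b/n_b+V_b$, which proves (8).

*Step 5: summation by parts.* Let $z_0=\theta/6$ and $|z|\le z_0$. Write $\nabla f(s_bc)=\gamma_bc+\nu_b$ with $\nu_b\in c^\perp$. Convexity gives $\gamma_b\ge\gamma_{b+1}$. Separating the tangent parts and summing by parts,
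$$\begin{aligned}\sum_j\big(f(x_j)-f(R_z\xi_j)\big)={}&\sum_b\Big(G_b-\sum_{j\in b}f_b(R_z\xi_j)\Big)+\sum_{b<2K}T_b(\gamma_b-\gamma_{b+1})\\&+\sum_{b<2K}(\nu_b-\nu_{b+1})\cdot(1-z)S_b .\end{aligned}\tag{9}$$

By (8), $\sum_{j\in b}f_b(R_z\xi_j)\le D_b$. Next, $s_{b''}\in I_{b'}$, and convexity gives $(\nu_{b''}-\nu_{b'})\cdot y\le f_{b'}(s_{b''}c+y)$ for all $y\in c^\perp$. So (8) implies
$$|\nu_b-\nu_{b+1}|\le\frac{3D_{b'}}{\theta\,n_{b'}r_{b'}} .$$
By (7), the last sum in (9) is at least $-\sum_bD_b$ for large $m$, independently of $f$. Hence (9) is at least
$$\sum_{i<2K}T_i(\gamma_i-\gamma_{i+1})-2\sum_bn_bV_b .$$

Finally, $V_b\le14\Delta_b(\gamma_{b-2}-\gamma_{b+2})$, with truncated indices. A given difference $\gamma_i-\gamma_{i+1}$ enters this bound only for $i-1\le b\le i+2$. For these $b$, we have $\min(b,2K+1-b)\le3\min(i,2K-i)$. Its total coefficient in the bound for $2\sum_bn_bV_b$ is therefore at most
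$$2\cdot4\cdot14\cdot\frac{16}9\cdot3^{2/3}\,\frac{B^2}m\min(i,2K-i)^{2/3}\le T_i .$$
Thus (9) is nonnegative for every smooth convex $f$, and the required $P$ exists. ∎
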